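# Banded $\mathcal M$-Equations: Locality and a Sharp Uniqueness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $(\mathcal I-\mathcal B)\mathbf x^{m-1}=\mathbf b$, where $\mathcal B$ is nonnegative, $d$-banded and has row sums at most $\xi<1$. Ding and Wei showed that the minimal response to a unit source decays exponentially. We ask whether the inverse is also *local*, that is, whether changing one entry of $\mathbf b$ has little effect far away. Let $m\ge3$ and $d\ge2$. For right-hand sides with entries in $[1,R]$, the worst-case decay length of this effect is asymptotic to $d\log R/\log(1/\xi)$ as $R\to\infty$. For infinite systems with nonincreasing $\mathbf b>\mathbf 0$, the bounded positive solution is unique for all such tensors if and only if $\sum_k 1/\log(eb_1/b_k)=\infty$. Thus $b_k=1/k!$ guarantees uniqueness, while $b_k=e^{-k^2}$ does not. We also characterize all bounded positive right-hand sides that guarantee uniqueness at every bandwidth. For symmetric tensors, both a decay rate independent of $\mathbf b$ and uniqueness of the bounded positive solution always hold.

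## 1. $\mathcal M$-Tensors

For a tensor $\mathcal B$ of order $m$, write
$$(\mathcal B\mathbf x^{m-1})_i=\sum_{i_2,\dots,i_m}\mathcal B_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathbf x^{[\alpha]}=(x_i^\alpha)_i .$$
The spectral radius $\rho(\mathcal B)$ is the largest $|\lambda|$ for which $\mathcal B\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$ has a nonzero complex solution. For $\mathcal B\ge0$, it is at most the largest entry of $\mathcal B\mathbf 1^{m-1}$. Inequalities, quotients and logarithms of vectors are componentwise.

**Definition ($\mathcal M$-tensor).** If $\mathcal B\ge0$ and $s>\rho(\mathcal B)$, then $s\mathcal I-\mathcal B$ is a *nonsingular $\mathcal M$-tensor*.

**Definition (banded tensor).** A tensor is *$d$-banded* if the indices of each nonzero entry differ pairwise by at most $d$. For $0<\xi<1$, let $\mathbb B(d,\xi)$ be the class of nonnegative $d$-banded tensors of order $m$ with $\mathcal B\mathbf 1^{m-1}\le\xi\mathbf 1$. The index set may be $\{1,\dots,n\}$ or $\mathbb N=\{1,2,\dots\}$.

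**Theorem (Ding and Wei 2016).** *In finite dimension, if $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $\mathbf b>\mathbf 0$, then $\mathcal A\mathbf x^{m-1}=\mathbf b$ has exactly one positive solution.*

> W. Ding, L. Qi, and Y. Wei. $\mathcal M$-tensors and nonsingular $\mathcal M$-tensors. Linear Algebra Appl., 439:3264–3278, 2013.
>
> W. Ding and Y. Wei. Solving multi-linear systems with $\mathcal M$-tensors. J. Sci. Comput., 68:689–715, 2016.

## 2. Banded $\mathcal M$-Equations

Our equation is
$$\mathbf x^{[m-1]}=\mathbf b+\mathcal B\mathbf x^{m-1}.\tag{1}$$
Throughout, $r=m-1$ and $\mathbf y=\mathbf x^{[r]}$. Tildes denote a second solution and its right-hand side. Scaling $\mathbf b$ by a positive constant scales $\mathbf y$ by the same constant. If $\mathcal B\in\mathbb B(d,\xi)$, every bounded positive solution satisfies
$$b_i\le y_i\le\|\mathbf b\|_\infty/(1-\xi).\tag{2}$$

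Ding and Wei extended the decay of banded inverse matrices to (1): the minimal nonnegative solution for $\mathbf b=\mathbf e_p$ decays exponentially away from $p$. For matrices, superposition turns such decay into locality. Distant data can be discarded, and an infinite system has only one bounded solution. Tensors have no superposition, so we ask:

*Is the inverse of a banded $\mathcal M$-tensor local, and does uniqueness of the positive solution survive in infinite dimension?*

We know of no earlier treatment of either question. The linear theory is due to Demko, Moss and Smith. Shin, Anitescu and Zavala prove exponential decay of sensitivity for nonlinear programs near a regular solution, at a rate governed by singular values of the Lagrangian Hessian.

For $\mathcal M$-equations, Ding and Wei, and later Guo, control the Jacobi iteration matrix through the ratios $b_i/y_i$. If $\mathbf 1\le\mathbf b\le R\mathbf 1$, that estimate gives a decay length of order $dR/(1-\xi)$. Theorem 5 replaces $R$ by $\log R$ and finds the optimal asymptotic constant. Theorem 3 answers the uniqueness question, and Theorem 6 treats symmetric tensors.

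> S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. Math. Comp., 43:491–499, 1984.
>
> S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067.
>
> C.-H. Guo. Computing the extremal nonnegative solutions of the M-tensor equation with a nonnegative right side vector. arXiv:2210.15171.

### A Toy Example

Order the unknowns as $v_0,w_1,v_1,w_2,v_2,\dots$ and consider the third-order system
$$v_0^2=t,\qquad w_k^2=1,\qquad v_k^2=\xi\,v_{k-1}w_k\quad(k\ge1).$$
Its tensor lies in $\mathbb B(2,\xi)$. The response to $\mathbf e_1$ alone vanishes outside the first entry. With the background sources present, however, the only nonnegative solution has
$$v_k=\xi(\sqrt t/\xi)^{2^{-k}}.$$
Changing $t$ from $0$ to $\xi^2$ changes *every* $v_k$ from $0$ to $\xi$. So decay of unit responses does not imply locality.

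## 3. Matrices and Two-Index Systems

We first settle the cases that behave like matrices.

**Proposition 1.** *Let $\mathcal B\in\mathbb B(d,\xi)$, and suppose that each nonzero entry has at most two distinct indices. This holds if $m=2$ or $d=1$. Then (1) has at most one bounded positive solution for every bounded $\mathbf b>\mathbf 0$.*

*Proof.* Row $i$ has the form
$$1=b_i/x_i^{r}+\sum_\nu w_\nu\,(x_{j_\nu}/x_i)^{s_\nu},\qquad w_\nu\ge0,\quad \sum_\nu w_\nu\le\xi,\quad s_\nu\in\{0,\dots,r\}.$$
Suppose that two solutions satisfy $\varepsilon=\sup_j(x_j-\tilde x_j)>0$. Put $\zeta=\xi^{1/r}$, choose $i$ with $x_i>\tilde x_i+\zeta\varepsilon$, and let $\eta=\zeta\varepsilon/(\tilde x_i+\zeta\varepsilon)$. Then
$$\frac{b_i}{x_i^r}<(1-\eta)\frac{b_i}{\tilde x_i^r},\qquad \frac{x_j}{x_i}\le\frac{\tilde x_j+\varepsilon}{\tilde x_i+\zeta\varepsilon}=(1-\eta)\frac{\tilde x_j}{\tilde x_i}+\frac\eta\zeta .$$
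By convexity of $t\mapsto t^{s_\nu}$, row $i$ gives $1<(1-\eta)+\eta\,\xi\zeta^{-r}=1$, a contradiction. Hence $\mathbf x\le\tilde{\mathbf x}$, and the roles can be exchanged. ∎

## 4. A Linearization Lemma

Let $\mathcal B\in\mathbb B(d,\xi)$, and let $\mathbf x$ be a bounded positive solution for a bounded $\mathbf b>\mathbf 0$. Define
$$\Phi_j(\mathbf v)=\log\Big(b_j+\sum_{i_2,\dots,i_m}\mathcal B_{ji_2\dots i_m}e^{(v_{i_2}+\dots+v_{i_m})/r}\Big),\qquad P_{jl}=\frac{\partial\Phi_j}{\partial v_l}(\log\mathbf y).$$
Thus $P$ is the Jacobian of the fixed-point iteration for (1) in logarithmic variables.

**Lemma 2.**

1. *$P$ is nonnegative and $d$-banded, and $(P\mathbf 1)_j=1-b_j/y_j<1$.*
2. *Let $\tilde{\mathbf x}$ be a positive solution for $\tilde{\mathbf b}$, and put $\mathbf D=\log(\mathbf y/\tilde{\mathbf y})$. Then $D_j\le(P\mathbf D)_j$ whenever $b_j=\tilde b_j$.*
3. *Suppose $\|\mathbf b\|_\infty\le\sigma-\xi$ with $\xi<\sigma<1$. Put $\delta=\log(1/\sigma)$ and $\mathbf V=\log(\mathbf 1/\mathbf y)$. Then*
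$$\mathbf V\ge\delta\mathbf 1+P\mathbf V\ge\delta\mathbf 1 .$$

*Proof.* Part 1 follows by differentiation. Each $\Phi_j$ is a convex function of finitely many variables, and $\Phi_j(\log\mathbf y)=\log y_j$. Therefore
$$\Phi_j(\mathbf v)\ge\log y_j+\big(P(\mathbf v-\log\mathbf y)\big)_j .$$
Taking $\mathbf v=\log\tilde{\mathbf y}$ proves part 2. For part 3, take $\mathbf v=\mathbf 0$, and note that $\Phi_j(\mathbf 0)\le\log\sigma$ and that $\mathbf V>\mathbf 0$ by (2). ∎

The convexity used here goes back to Kingman. Reading the derivative of a monotone convex map as a Markov matrix is standard; see Akian and Gaubert. Part 3 is a drift condition of Foster's type. It bounds the expected lifetime of the killed chain $P$, started at $i$, by $V_i/\delta$.

> J. F. C. Kingman. A convexity property of positive matrices. Quart. J. Math., 12:283–284, 1961.
>
> M. Akian and S. Gaubert. Spectral theorem for convex monotone homogeneous maps, and ergodic control. Nonlinear Anal., 52:637–679, 2003.
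>
> F. G. Foster. On the stochastic matrices associated with certain queuing processes. Ann. Math. Statist., 24:355–360, 1953.

## 5. Existence and Uniqueness of Bounded Positive Solutions

In this section the index set is $\mathbb N$. For a bounded positive sequence $\mathbf b$, put
$$b_k^{(d)}=\sup_{l\ge k}\,\min\{b_l,\dots,b_{l+d-1}\},\qquad S_d(\mathbf b)=\sum_{k=1}^\infty\frac1{\log\big(e\|\mathbf b\|_\infty/b_k^{(d)}\big)} .$$

**Theorem 3.** *Let $\mathbf b$ be bounded and positive, $d\ge1$, and $0<\xi<1$.*

1. *If $S_d(\mathbf b)=\infty$, then (1) has exactly one bounded positive solution for every $\mathcal B\in\mathbb B(d,\xi)$.*
2. *If $S_d(\mathbf b)<\infty$ and $m\ge3$, then (1) has a continuum of bounded positive solutions for some $\mathcal B\in\mathbb B(2d,\xi)$.*

*Hence, for $m\ge3$, uniqueness holds at every bandwidth if and only if $S_d(\mathbf b)=\infty$ for every $d$.*

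If $\mathbf b$ is nonincreasing, then $b_k^{(d)}=b_{k+d-1}$, so the series $S_d$ converge or diverge together. Applying part 2 with $d=1$ gives a criterion for each fixed bandwidth.

**Corollary 4.** *Let $m\ge3$, $d\ge2$, $0<\xi<1$, and $b_1\ge b_2\ge\dots>0$. The bounded positive solution of (1) is unique for every $\mathcal B\in\mathbb B(d,\xi)$ if and only if*
$$\sum_{k=1}^\infty\frac1{\log(eb_1/b_k)}=\infty .$$

In the proofs we rescale $\mathbf b$ so that $\|\mathbf b\|_\infty<1$, and put $\phi_k=\log(1/b_k^{(d)})$. This sequence is positive and nondecreasing. The series $\sum_k1/\phi_k$ diverges exactly when $S_d(\mathbf b)$ does.

### Proof of existence

Iterate the right-hand side of (1), starting from $\mathbf y=\mathbf b$. The iterates increase and obey (2). Each row is a finite sum, so their pointwise limit is a bounded positive solution. No condition on $S_d$ is needed here.

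### Proof of uniqueness

Fix $\sigma\in(\xi,1)$ and scale so that $\|\mathbf b\|_\infty\le\sigma-\xi$. Take two bounded positive solutions, and use the notation of Lemma 2. Fix an index $i$ and put $\pi_t=(P^t\mathbf 1)_i$.

Part 3 of the lemma gives $\delta P^t\mathbf 1\le P^t\mathbf V-P^{t+1}\mathbf V$. All entries here are finite sums. Telescoping yields
$$\sum_{t\ge0}\pi_t\le V_i/\delta.\tag{3}$$

Now fix $t\ge0$ and $l>i+td$, and let
$$M=\max_{l\le j<l+d}\log(1/b_j).$$
By (2), $D_j\le M$ for $l\le j<l+d$. Let $Q$ and $\mathbf D'$ be the restrictions of $P$ and $\mathbf D$ to $\{1,\dots,l-1\}$. For $j<l$, put $w_j=\sum_{j'\ge l}P_{jj'}$. Parts 1 and 2 of the lemma give
$$\mathbf D'\le Q\mathbf D'+M\mathbf w,\qquad \mathbf 0\le\mathbf w\le(I-Q)\mathbf 1,\qquad\|Q\|_\infty<1 .$$
Since $w_j=0$ for $j<l-d$, we have $(Q^s\mathbf w)_i=0$ for $s<t$. Consequently
$$D_i\le M\sum_{s\ge t}(Q^s\mathbf w)_i\le M\,(Q^t\mathbf 1)_i\le M\pi_t .$$
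Taking the infimum over $l>i+td$ gives $D_i\le\phi_{i+td+1}\,\pi_t$.

If $D_i>0$, then (3) forces $\sum_t1/\phi_{i+td+1}<\infty$. As $\phi$ is monotone, this contradicts $S_d(\mathbf b)=\infty$. Thus $\mathbf y\le\tilde{\mathbf y}$, and exchanging the solutions gives equality. ∎

### Proof of non-uniqueness

Scale so that $\|\mathbf b\|_\infty\le(1-\xi)/e$. Then $\phi_k\ge1$ and $\sum_k1/\phi_k<\infty$.

*Step 1: the exponents.* Let $a=(m-2)/(m-1)\in(0,1)$ and $p_1=1$. Recursively set
$$a_k=\begin{cases}a,&ap_k\ge1/\phi_{k+1},\\1,&\text{otherwise},\end{cases}\qquad p_{k+1}=a_kp_k .$$
By induction, $p_k\ge1/\phi_k$. The numbers $p_k$ with $a_k=a$ are distinct powers of $a$, and the others satisfy $p_k<1/(a\phi_{k+1})$. Hence $\sum_kp_k<\infty$.

*Step 2: the tensor.* Let $j_k=(k-1)(d+1)+1$. Choose $i_k\in\{j_k+1,\dots,j_k+d\}$ at which $\mathbf b$ is smallest. Since $j_k+1\ge k$, we have $b_{i_k}\le e^{-\phi_k}$.

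Write $h_k=y_{j_k}$ and $u_k=y_{i_k}$. Take $\mathcal B$ so that (1) reads
$$h_1=b_1,\qquad h_{k+1}=b_{j_{k+1}}+\xi h_k,\qquad u_k=b_{i_k}+F_k(u_{k+1}),\tag{4}$$
where $F_k(t)=\xi\,t^{a_k}h_{k+1}^{1-a_k}$. All remaining rows of $\mathcal B$ are zero.

In the original variables, $F_k(u_{k+1})$ is either $\xi x_{i_{k+1}}^{m-1}$ or $\xi x_{i_{k+1}}^{m-2}x_{j_{k+1}}$. Moreover, $i_k<j_{k+1}<i_{k+1}\le i_k+2d$ and $j_{k+1}-j_k\le2d$. So $\mathcal B\in\mathbb B(2d,\xi)$.

*Step 3: two barriers.* The $h_k$ are determined by (4) and satisfy $b_1\xi^{k-1}\le h_k<1$. Since $\sum_kk(p_k-p_{k+1})\le\sum_kp_k$, the tails
$$s_k=\sum_{l\ge k}\Big(p_l\log\frac1\xi+(p_l-p_{l+1})\log\frac1{h_{l+1}}\Big),\qquad \tau_k=\log2\sum_{l\ge k}p_l$$
are finite and tend to zero. For $c\in(0,1)$, define
$$\underline u_k=\exp\Big(-\frac{c+s_k}{p_k}\Big),\qquad \overline u_k=\exp\Big(-\frac{c+s_k-\tau_k}{p_k}\Big).$$
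Taking logarithms and using $p_{k+1}=a_kp_k$, we find
$$F_k(\underline u_{k+1})=\underline u_k,\qquad F_k(\overline u_{k+1})=\overline u_k/2 .$$
Choose $K$ so that $c+s_k\le1$ and $\tau_k\le c$ for all $k\ge K$. For these $k$,
$$b_{i_k}\le e^{-\phi_k}\le e^{-1/p_k}\le\underline u_k\le\overline u_k/2\le1/2 .$$
It follows that
$$\underline u_k\le b_{i_k}+F_k(\underline u_{k+1}),\qquad b_{i_k}+F_k(\overline u_{k+1})\le\overline u_k\qquad(k\ge K).$$

*Step 4: the solutions.* Monotone iteration from $\underline u$ produces a solution $(u_k)_{k\ge K}$ between the two barriers. Equation (4) then determines $u_{K-1},\dots,u_1$. This gives a bounded positive solution of (1) with
$$\lim_{k\to\infty}p_k\log(1/u_k)=c .$$
The tensor does not depend on $c$, so different values of $c$ give different solutions of the same equation. ∎

## 6. The Decay Length

We return to finite systems. For $R>1$, let $\gamma(R)$ be the supremum of all $\gamma$ for which some constant $C$ gives
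$$|\log(x_i/\tilde x_i)|\le Ce^{-\gamma|i-p|}.$$
This bound must hold for all $n,i,p$, all $\mathcal B\in\mathbb B(d,\xi)$ of dimension $n$, and all $\mathbf b,\tilde{\mathbf b}\in[1,R]^n$ that differ only in entry $p$. The constant may depend on $m,d,\xi,R$ and $\gamma$.

For matrices, the Neumann series gives $\gamma(R)\ge\log(1/\xi)/d$ for every $R$. Tensors lose a factor $\log R$.

**Theorem 5.** *Let $\xi<\sigma<1$, $\delta=\log(1/\sigma)$ and $L=\log\big(R/(\sigma-\xi)\big)$. In the setting above,*
$$|\log(x_i/\tilde x_i)|\le\frac{L^2}{(m-1)\delta}\exp\Big(-\frac{\delta\,|i-p|}{dL}\Big).\tag{5}$$
*If $m\ge3$ and $d\ge2$, then*
$$\lim_{R\to\infty}\gamma(R)\log R=\frac{\log(1/\xi)}d .$$

### Proof of locality

Scale both right-hand sides by $(\sigma-\xi)/R$. By (2) and Lemma 2,
$$\delta\mathbf 1\le\mathbf V\le L\mathbf 1,\qquad\mathbf D\le L\mathbf 1,\qquad P\mathbf V\le(1-\delta/L)\mathbf V .$$
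Let $t=\lceil|i-p|/d\rceil$. The index $p$ cannot be reached from $i$ in fewer than $t$ steps of $P$, so part 2 of the lemma can be applied $t$ times:
$$D_i\le(P^t\mathbf D)_i\le\frac L\delta(P^t\mathbf V)_i\le\frac{L^2}\delta\Big(1-\frac\delta L\Big)^t .$$
Exchanging the solutions proves (5). Letting $R\to\infty$ and then $\sigma\downarrow\xi$ gives
$$\liminf_{R\to\infty}\gamma(R)\log R\ge\log(1/\xi)/d .$$

### Proof of sharpness

We build a chain along which the solution decreases geometrically while relative perturbations are almost preserved. A large source periodically restores the size of the solution, at little cost to the perturbation.

Fix an integer $s\ge1$. For large integers $\ell>s$, put $\varepsilon=\ell^{-2}$ and $\lambda=\xi/(1-\varepsilon)<1$. Write $u_k=y_{dk+1}$ and $z_k=y_{dk+2}$; these are distinct unknowns because $d\ge2$.

One period consists of the following rows, where each $b_*$ denotes the right-hand side of its own row:
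$$\begin{aligned}
u_k&=b_*+\xi u_{k-1}&&(1\le k\le\ell-1),\\
z_k&=b_*+\xi z_{k-1}^{1/r}u_k^{1-1/r}&&(\ell-s\le k\le\ell-1),\\
u_\ell&=b_*+\xi z_{\ell-1}.
\end{aligned}\tag{6}$$
The row of $\mathcal B$ belonging to $z_{\ell-1-s}$ is zero. Repeat this pattern $N$ times, shifting $k$ by $\ell$ each time. All other rows, including that of $u_0$, are zero. The resulting tensor lies in $\mathbb B(d,\xi)$.

Prescribe periodically
$$u_k=\lambda^k\quad(0\le k<\ell),\qquad z_k=\lambda^{\,k+1-(\ell+1)r^{\ell-1-k}}\quad(\ell-1-s\le k\le\ell-1),$$
and set all unused entries of $\mathbf y$ to $1$. In particular, $z_{\ell-1}=1/\lambda$ and $u_\ell=1$. Take $b_j=\varepsilon y_j$ in the nonzero rows and $b_j=y_j$ in the zero rows. Substitution verifies (6).

Obtain $\tilde{\mathbf b}$ by changing the first entry from $1$ to $1/\lambda$. All entries of both right-hand sides lie in $[\varepsilon\lambda^\ell,\ \lambda^{\ell-s-(\ell+1)r^s}]$. After rescaling they lie in $[1,R_\ell]$, where
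$$R_\ell=\varepsilon^{-1}\lambda^{-s-(\ell+1)r^s},\qquad\log R_\ell\sim\ell\,r^s\log(1/\xi)\quad(\ell\to\infty).$$

Let $\mathbf E=\log(\tilde{\mathbf y}/\mathbf y)$, and write $E(u_k)$, $E(z_k)$ for its entries. Then $E(u_0)>0$ and $E(z_{\ell-1-s})=0$. In the three kinds of rows in (6), part 2 of Lemma 2 gives
$$\begin{aligned}
E(u_k)&\ge(1-\varepsilon)E(u_{k-1}),\\
E(z_k)&\ge(1-\varepsilon)\big[r^{-1}E(z_{k-1})+(1-r^{-1})E(u_k)\big],\\
E(u_\ell)&\ge(1-\varepsilon)E(z_{\ell-1}).
\end{aligned}$$
By induction on $j=0,\dots,s$,
$$E(z_{\ell-1-s+j})\ge(1-\varepsilon)^{\ell-s+j}(1-r^{-j})E(u_0).$$
The same argument applies in every period, so
$$E(u_{N\ell})\ge\big[(1-\varepsilon)^{\ell+1}(1-r^{-s})\big]^NE(u_0).$$
This entry is at distance $Nd\ell$ from the perturbation. Letting $N\to\infty$, we obtain for $R\ge R_\ell$
$$\gamma(R)\le\frac{-\log(1-r^{-s})-(\ell+1)\log(1-\ell^{-2})}{d\ell}.$$
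Choose the largest $\ell$ with $R_\ell\le R$. Since $\log R_{\ell+1}\sim\log R_\ell$,
$$\limsup_{R\to\infty}\gamma(R)\log R\le r^s\log\frac1{1-r^{-s}}\cdot\frac{\log(1/\xi)}d .$$
As $r\ge2$, letting $s\to\infty$ completes the proof. ∎

## 7. Symmetric Systems

A tensor is *symmetric* if its entries are invariant under all permutations of the indices. We need two published facts.

**Theorem (Kober 1958).** *For $f_1,\dots,f_m\ge0$,*
$$\sum_sf_s^2-m\prod_sf_s^{2/m}\le\sum_{s<t}(f_s-f_t)^2 .$$

**Theorem (Qi 2013).** *If $\mathcal B$ is finite, symmetric and nonnegative, then $\mathbf z^\top\mathcal B\mathbf z^{m-1}\le\rho(\mathcal B)\sum_iz_i^m$ for all $\mathbf z\ge\mathbf 0$.*

> H. Kober. On the arithmetic and geometric means and on Hölder's inequality. Proc. Amer. Math. Soc., 9:452–459, 1958.
>
> L. Qi. Symmetric nonnegative tensors and copositive tensors. Linear Algebra Appl., 439:228–238, 2013.

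**Theorem 6.** *Let $\mathcal B$ be finite, symmetric, nonnegative and $d$-banded, with $\rho(\mathcal B)\le\rho<1$. Put*
$$\kappa=\frac m{1-\rho},\qquad q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\alpha=\frac m{2(m-1)} .$$
*For all $\mathbf b,\tilde{\mathbf b}>\mathbf 0$, the positive solutions of (1) satisfy*
$$\big|x_i^{m/2}-\tilde x_i^{m/2}\big|\le\frac{2(m-1)}{1-\rho}\sum_jq^{|i-j|/d}\,\big|b_j^\alpha-\tilde b_j^\alpha\big| .\tag{7}$$
*On the index set $\mathbb N$, a symmetric $\mathcal B\in\mathbb B(d,\xi)$ gives exactly one bounded positive solution for every bounded $\mathbf b>\mathbf 0$.*

*Proof.* Like Shin, Anitescu and Zavala, we bound the inverse Jacobian and integrate. A change of variables makes the bound independent of the right-hand side.

Let $X=\operatorname{diag}(\mathbf x)$ at a positive solution. Write the Jacobian of $\mathbf x\mapsto\mathbf x^{[m-1]}-\mathcal B\mathbf x^{m-1}$ as $X^{m/2-1}HX^{m/2-1}$. The matrix $H$ is symmetric and $d$-banded.

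For $\mathbf e=(i_1,\dots,i_m)$, put $\mu_{\mathbf e}=\mathcal B_{\mathbf e}x_{i_1}\cdots x_{i_m}$. If $\mathbf v=X^{m/2}\mathbf f$, symmetry gives
$$\mathbf v^\top H\mathbf v=(m-1)\|\mathbf v\|_2^2-\frac1m\sum_{\mathbf e}\mu_{\mathbf e}\sum_{s\ne t}f_{i_s}f_{i_t}.$$
Nonnegativity of a square, and Kober's inequality applied to $|f_{i_s}|$, give
$$-\sum_sf_{i_s}^2\le\sum_{s\ne t}f_{i_s}f_{i_t}\le(m-2)\sum_sf_{i_s}^2+m\prod_s|f_{i_s}|^{2/m}.$$
Equation (1), and Qi's inequality with $z_i=x_i|f_i|^{2/m}$, give respectively
$$\frac1m\sum_{\mathbf e}\mu_{\mathbf e}\sum_sf_{i_s}^2=\sum_if_i^2x_i(\mathcal B\mathbf x^{m-1})_i\le\|\mathbf v\|_2^2,\qquad\sum_{\mathbf e}\mu_{\mathbf e}\prod_s|f_{i_s}|^{2/m}\le\rho\|\mathbf v\|_2^2 .$$
Hence the spectrum of $H$ lies in $[1-\rho,m]$.

We now use the argument of Demko, Moss and Smith. For $k=\lceil|i-j|/d\rceil\ge1$, the scaled Chebyshev polynomial supplies a polynomial $g$ of degree $k-1$ with $|1-tg(t)|\le2q^k$ on $[1-\rho,m]$. Since $g(H)_{ij}=0$,
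$$|(H^{-1})_{ij}|\le\frac2{1-\rho}\,q^{|i-j|/d}.$$
This also holds for $i=j$, because $\|H^{-1}\|_2\le1/(1-\rho)$.

By uniqueness and the implicit function theorem, the positive solution depends smoothly on $\mathbf b>\mathbf 0$, and
$$\frac{\partial(x_i^{m/2})}{\partial(b_j^\alpha)}=(m-1)(H^{-1})_{ij}\Big(\frac{b_j}{x_j^{m-1}}\Big)^{1-\alpha}.$$
The last factor is at most $1$. Integrating along the segment from $\mathbf b^{[\alpha]}$ to $\tilde{\mathbf b}^{[\alpha]}$ proves (7).

In the infinite case, existence was proved in Section 5. Restrict two bounded positive solutions to $\{1,\dots,n\}$ and move the discarded terms to the right-hand sides. The leading subtensor has spectral radius at most $\xi$. The new right-hand sides are positive, are bounded independently of $n$ by (2), and agree for $j\le n-d$. For fixed $i$, (7) bounds the difference by $O(q^{n/d})$, which tends to zero. ∎

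## 8. Some Remarks

**Decay does not restore uniqueness.** Suppose $\mathbf b$ is nonincreasing and the series in Corollary 4 converges. The terms of a convergent monotone series are $o(1/k)$, so $\phi_k/k\to\infty$ and $kp_k\to0$. In (4) with $d=1$, we then have $h_k=O(\xi^k)$, while $u_k=e^{-(c+o(1))/p_k}$ decays faster than any exponential. Thus the whole continuum constructed in Section 5 consists of exponentially decaying solutions.

**Truncation.** Solve the first $n$ equations, replacing the missing unknowns by nonnegative values bounded independently of $n$. Every pointwise limit point of these solutions is a bounded positive solution of (1). Under the hypothesis of Theorem 3(1), the truncations therefore converge to the same limit for every such choice. In the example of Theorem 3(2), the limit depends on the boundary values.

**Nonnegative right-hand sides.** Guo's Corollary 8 shows that the positive solution for $\mathbf b+t\mathbf 1$ tends to the maximal nonnegative solution as $t\downarrow0$. So (7) also holds for the maximal solutions when $\mathbf b,\tilde{\mathbf b}\ge\mathbf 0$. The toy example shows that this fails without symmetry.

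**What is not settled.** For non-monotone $\mathbf b$, the two parts of Theorem 3 use bandwidths $d$ and $2d$, so we do not give an exact criterion at each fixed bandwidth. We also do not claim that $q$ in (7) is optimal.

## 9. Conclusions

Let $m\ge3$, $d\ge2$, $0<\xi<1$, and let $\mathbf b$ be a nonincreasing positive sequence. The following conditions are equivalent:

1. For every $\mathcal B\in\mathbb B(d,\xi)$, equation (1) has exactly one bounded positive solution.
2. For every $\mathcal B\in\mathbb B(d,\xi)$, equation (1) has at most countably many bounded positive solutions.
3. $\sum_k1/\log(eb_1/b_k)=\infty$.

In finite dimension, for the same $m,d,\xi$, the worst-case decay length for right-hand sides in $[1,R]^n$ is asymptotic to $d\log R/\log(1/\xi)$ as $R\to\infty$. For matrices and for symmetric tensors in $\mathbb B(d,\xi)$, the decay length stays bounded as $R$ grows, and the bounded positive solution of the infinite system is always unique.
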